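# Adapting to an Unknown Log-Concave Design in Nonparametric Regression: Approximation and Minimax Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional nonparametric regression usually require that most of the input distribution be covered by few small cubes. We study unknown log-concave input distributions on $\mathbb R^d$, which need not have such a cover. We construct one least squares estimator, depending only on $d$ and the sample size $n$, whose risk over $\beta$-Hölder functions ($\beta\le1$) is controlled by the covariance eigenvalues alone. For $\exp(C\log^8d)\le n\le e^{cd}$, the risk is of order $(\log(d/\log n)/\log n)^\beta$ under every isotropic log-concave design. It is of order $(\log n)^{-\beta(2\omega+1)}$ when the eigenvalues decay like $i^{-2\omega}$, for any $\omega>0$. These rates are optimal for each individual design, even among estimators that are given the design. The proof shows that features built for one log-concave distribution work, at every accuracy in this range, for all log-concave distributions that resemble it after Gaussian smoothing. Concentration of measure cannot replace log-concavity: for Lipschitz images of a Gaussian, not knowing the design raises the sample complexity from polynomial to exponential in $d$.

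## 1 Introduction

Deep learning is routinely applied to inputs with thousands of coordinates, using far fewer than $e^d$ samples. Classical nonparametric theory says little about this regime, since the minimax rate for $\beta$-Hölder functions of $d$ variables is $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). A common explanation is that the input distribution has structure, and that the learner exploits it without being told what it is.

Most results of this kind measure structure by covering numbers. Chen et al. (2022) treat manifolds, and Nakada and Imaizumi (2020) treat sets of small Minkowski dimension. Zhang et al. (2023) allow full-dimensional distributions by covering only a high-probability region, which leads to their effective Minkowski dimension. This helps for Gaussian designs with rapidly decaying eigenvalues. For isotropic designs it gives no reduction. For polynomial decay, their bound $n^{-2\beta/(2\beta+n^\kappa)}\log n$ does not tend to zero.

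A second line of work uses polynomial approximation. Bizeul and Klartag (2025) show that polynomial regression learns Lipschitz functions to accuracy $\epsilon$ from $d^{O(1/\epsilon^2)}$ samples under an isotropic log-concave design, provided that polynomials approximate as well as they do for the Gaussian. They give matching lower bounds when $\log n\le d^c$. The proviso holds for strongly log-concave designs (Bizeul and Klartag, 2026). It fails already for the two-sided exponential law, where degree $m$ gives squared error of order $1/\log^2m$. For variances $i^{-2\omega}$ with $\omega>1/2$, Liu (2026) finds the sharp Lipschitz rate under known product designs, closing a gap left by Adcock et al. (2025). These results use a basis that is known in advance to suit the design. A general log-concave design comes with no such basis.

In this paper we show that knowledge of the design is unnecessary once $n$ is quasi-polynomial in $d$. We bound the risk of a single estimator under every log-concave design in terms of the covariance spectrum, and we prove a lower bound for each design. The two match for isotropic, polynomially decaying and spiked spectra. For isotropic designs, quasi-polynomially many unlabeled samples give the optimal rate for smaller numbers of labels too. We also show that such adaptation is impossible for general Lipschitz generative models.

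Two approximation results are at the core of the proof. The first transfers features between log-concave distributions whose Gaussian smoothings are close. The smoothing may be much coarser than the target accuracy, and the distributions themselves may be nearly singular to each other. The second shows that smoothed log-concave distributions have quasi-polynomial metric entropy in total variation. Both use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul, Klartag and Lehec, 2026).

Section 2 sets up the problem. Section 3 states the general theory, and Section 4 applies it to three covariance structures. Section 5 outlines the proofs, and Section 6 discusses limitations. Complete proofs are in the appendices, with the quoted results collected in Appendix E.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|A\|$ and $\|A\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the eigenvalues of $A\succeq0$, padded with zeros. A measure $\nu$ has covariance $\Sigma_\nu$ and is identified with its density when it has one. We put $\gamma_s=N(0,sI)$, $\nu_s=\nu*\gamma_s$ and $P_sh=h*\gamma_s$. The projection onto an interval $I$ is ${\rm clip}_I$. The largest $\eta$-covering number of a class $\mathcal F$ in $L^2$ of a probability measure is $\mathcal N(\eta,\mathcal F)$. The letters $c,C$ denote positive universal constants, and
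$$\ell=\log(ed).$$

## 2 Background

We observe $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$, where the $x_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent.

**Assumption 1.** The design $\mu$ has a log-concave density on $\mathbb R^d$ and mean zero. Its covariance has eigenvalues $1=\lambda_1^2\ge\dots\ge\lambda_d^2$.

This includes Gaussians, uniform distributions on convex bodies, and distributions with exponential tails. No independence or smoothness is assumed.

**Definition 1 (Hölder class).** For $0<\beta\le1$, $\mathcal H_\beta$ is the set of $f:\mathbb R^d\to[-1,1]$ with $|f(x)-f(x')|\le|x-x'|^\beta$.

Zhang et al. (2023) measure increments in the maximum norm, which is more restrictive. Our benchmark is the minimax risk when the design is known:
$$\mathcal R_n(\mu)=\inf_{\tilde f}\sup_{f^*\in\mathcal H_\beta}\mathbb E\|\tilde f-f^*\|_{L^2(\mu)}^2 .$$

The following quantity takes the place of the covering number.

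**Definition 2 (Spectral profile).** For an integer $k\ge1$, let
$$s_k=\min\Big\{s>0:\sum_i\log_+\frac{e\lambda_i^2}{s}\le k\Big\},\qquad \rho_k=\frac1k\Big(s_k+\sum_{i>k}\frac{\lambda_i^2}{i}\Big).$$

Since $\lambda_1=1$, we have $s_k\ge e^{-k}$ and $\rho_k\ge e^{-2k}$.

Our architecture is a hierarchical mixture of experts (Jordan and Jacobs, 1994).

**Definition 3 (Function class).** A *soft tree* is a complete binary tree in which each internal node gives its children the weights $\frac12(1\pm\tanh(a^\top x+b))$, with parameters $a,b$ depending on the node. For a leaf $w$, let $\chi_w(x)$ be the product of the weights on its path, so that $\sum_w\chi_w=1$. Given a finite dictionary $\mathcal D$ of linear spaces of functions, $\mathcal F(m,\mathcal D)$ consists of all functions
$$\sum_w\chi_w\,{\rm clip}_{I_w}(h_w),$$
where the tree has depth at most $m$, each $I_w\subset[-1,1]$ is an interval, and each $h_w$ lies in some space of $\mathcal D$.

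## 3 Approximation and Generalization Theory

We begin with a function class that serves all log-concave designs at once.

**Theorem 1 (Approximation).** Let $\ell^2\le k\le d$. There is a class $\mathcal F_k$ as in Definition 3, depending only on $d$ and $k$, such that
$$\log\mathcal N(\eta,\mathcal F_k)\le e^{C(k+\ell^8)}\log(e/\eta),\qquad0<\eta<1,$$
and such that for every $\mu$ satisfying Assumption 1, every $\beta\in(0,1]$ and every $f^*\in\mathcal H_\beta$,
$$\inf_{f\in\mathcal F_k}\|f-f^*\|_{L^2(\mu)}^2\le C\rho_k^\beta .$$

**No dependence on the design.** The class is fixed before $\mu$ is chosen. Serving all designs costs a factor $e^{C\ell^8}$ in entropy, and this factor does not grow with the accuracy.

**Weak dependence on the minor directions.** Discarding the coordinates beyond $k$ would cost $\sum_{i>k}\lambda_i^2$, which can be of order $d$. In $\rho_k$ they cost $k^{-1}\sum_{i>k}\lambda_i^2/i\le\ell/k$.

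**Theorem 2 (Generalization).** There is a universal $c_0>0$ with the following property. Let $C\ell^8\le\log n\le d$ and $k=\lfloor c_0\log n\rfloor$. Let $\hat f$ minimize $\frac1n\sum_i(f(x_i)-y_i)^2$ over $\mathcal F_k$ to within $1/n$. Then for every $\mu$ satisfying Assumption 1 and every $\beta\in(0,1]$,
$$\sup_{f^*\in\mathcal H_\beta}\mathbb E\|\hat f-f^*\|_{L^2(\mu)}^2\le C\rho_k^\beta .$$

The lower bound holds for each design separately.

**Theorem 3 (Lower bound).** Under Assumption 1, for $n\ge3$ and every integer $m$ with $C\log n\le m\le d$,
$$\mathcal R_n(\mu)\ge c\Big(\lambda_m^2\min\Big\{1,\frac{\log(m/\log n)}{\log n}\Big\}\Big)^\beta .$$

For the isotropic rate, the quasi-polynomial cost can be paid with unlabeled data.

**Theorem 4 (Unlabeled data).** There is an estimator, not depending on $\mu$ or $\beta$, that uses $\exp(C\ell^8)$ unlabeled samples and $n$ labeled samples and has the following property. Under Assumption 1, for all $3\le n\le e^d$, its risk over $\mathcal H_\beta$ is at most
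$$C\Big(\frac{\log(ed/\log n)}{\log n}\Big)^\beta .$$

Lipschitz images of a Gaussian satisfy Gaussian concentration, which is stronger than the concentration of a general isotropic log-concave law. Nevertheless, no estimator adapts to them.

**Theorem 5 (No adaptation without convexity).** Let $\mathcal G_d$ be the set of laws of $G(Z)$, where $Z\sim\gamma_1$ and $G:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz. Every $\mu\in\mathcal G_d$ has $\mathcal R_n(\mu)\le C(\ell/\log n)^\beta$ for $n\ge3$. However, for $d\ge C$ and $n\le e^{cd}$,
$$\inf_{\tilde f}\ \sup_{\mu\in\mathcal G_d}\ \sup_{f^*\in\mathcal H_\beta}\mathbb E\|\tilde f-f^*\|_{L^2(\mu)}^2\ge c .$$

The infimum includes deep networks of any size, trained in any way. Golovnev et al. (2019) study the value of knowing the design in classification.

## 4 Application to Log-Concave Random Designs

We now evaluate the bounds for three covariance structures.

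**Corollary 6.** Suppose Assumption 1 holds and $C\ell^8\le\log n\le cd$. Then $\mathcal R_n(\mu)$ and the maximal risk of the estimator of Theorem 2 are both of the following order.

1. *Isotropic design.* If $\Sigma_\mu=I$, the order is $\big(\log(d/\log n)/\log n\big)^\beta$.
2. *Polynomial decay.* If $a^{-1}i^{-\omega}\le\lambda_i\le ai^{-\omega}$ with $\omega>0$, the order is $(\log n)^{-\beta(2\omega+1)}$.
3. *Spiked design.* If $\lambda_i=\delta$ for all $i>p$ and $p\log(e/\delta)\le c\log n$, the order is $\big(\delta^2\log(d/\log n)/\log n\big)^\beta$.

The constants are universal, except that in case 2 they depend on $a$ and $\omega$.

*Proof.* In case 3 we have $s_k\le e\delta^2$ and $\sum_{i>k}\lambda_i^2/i\le\delta^2\log(d/k)$, and Theorem 3 with $m=d$ matches this. Case 1 is the case $p=0$, $\delta=1$. In case 2, the inequality $\sum_i\log_+(x/i)\le x$ gives $s_k\le ea^2(2\omega/k)^{2\omega}$. Also $\sum_{i>k}\lambda_i^2/i\le a^2k^{-2\omega}/(2\omega)$. Apply Theorem 3 with $m=\lceil C\log n\rceil$. ∎

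Case 2 contains the polynomially decaying Gaussian design of Zhang et al. (2023), who take $\omega>1$. For $\beta=1$ and $\omega>1/2$, the exponent agrees with that of Liu (2026) for known product designs. It also covers $\omega\le1/2$, where the total variance diverges with $d$. Case 3 describes data near a $p$-dimensional subspace. The distance to that subspace is about $\delta\sqrt d$ and may be much larger than one.

## 5 Proof Sketch

### 5.1 Proof Sketch of Theorem 1

For $A\succeq0$, define
$$\tau_k(A)=\sum_i\frac{\sigma_i(A)}{\max(i,k)},\qquad\Theta_k(A)=\|A\|+\tau_k(A).$$
Both are monotone and subadditive in $A$. For $k\le d$ we have $\tau_k(I)\le1+\log(d/k)\le\ell$.

**Step 1. Localizing the large directions.** A soft tree splits $\mu$ into log-concave pieces whose covariances are controlled.

**Proposition 7.** Under Assumption 1, for $1\le k\le d$ there is a soft tree of depth at most $C_0k$, with $C_0$ universal, such that the weights $\pi_w=\int\chi_wd\mu$ and the log-concave measures $\mu^w=\chi_w\mu/\pi_w$ satisfy
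$$\sum_w\pi_w\Theta_k(\Sigma_{\mu^w})\le Ck\rho_k.$$

**Step 2. Features for a reference distribution.** After time $C\Theta_k$, the Jacobian of the Langevin flow has mean squared Hilbert–Schmidt norm at most $k$. This makes the semigroup nearly of low rank on a large set.

**Proposition 8.** Let $\nu$ be the convolution of a log-concave probability measure with some $\gamma_s$, and let $\Theta_k(\Sigma_\nu)\le t$. There is a 1-Lipschitz $W\ge0$ with $\int W^2d\nu\le Ctk$ and the following property. For each $K\ge1$, put $G=\{W^2\le tK\}$. There is a space $\mathcal W$ of bounded functions vanishing off $G$, with $\dim\mathcal W\le e^{CK}$, such that
$${\rm dist}^2_{L^2(\nu)}(h1_G,\mathcal W)\le\frac tK\int|\nabla h|^2d\nu\qquad\text{for all }h\in H^1(\nu).$$

**Step 3. Transferring the features.** We argue by duality. A function orthogonal to the smoothed features becomes exponentially small under the heat flow. Log-convexity along the flow then shows that it correlates only weakly with Lipschitz functions.

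**Proposition 9.** Let $\ell\le k\le d$, and let $\nu$ be log-concave with $\Theta_k(\Sigma_\nu)\le t$. There is a space $\mathcal V(\nu,k,t)$ of bounded continuous functions, of dimension at most $e^{Ck}$, with the following property. Suppose $\mu$ has a log-concave density, $\|\Sigma_\mu\|\le t$, and
$${\rm TV}(\mu_{t/\ell},\nu_{t/\ell})\le k^{-2}.$$
Then for each $f\in\mathcal H_\beta$ there are $h\in\mathcal V(\nu,k,t)$ and an interval $I\subset[-1,1]$ with
$$\|f-{\rm clip}_Ih\|_{L^2(\mu)}^2\le C\epsilon^{2\beta},\qquad\epsilon^2=t/k+\|\Sigma_\mu\|e^{-k/\ell}.$$

The smoothing variance is $t/\ell$, while the squared accuracy is essentially $t/k$, which can be far smaller.

**Step 4. Counting reference distributions.** Near a given smoothed distribution, another one is determined by quasi-polynomially many linear measurements of its log-density. Each smoothed distribution is joined to the Gaussian by a path of polynomial length, so this local bound gives a global one.

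**Proposition 10.** Among the centered log-concave measures with $\|\Sigma\|\le\ell$, there is a set of cardinality at most $\exp(e^{C\ell^8})$ such that every such measure $\mu$ has ${\rm TV}(\mu_1,\nu_1)\le(ed)^{-10}$ for some $\nu$ in the set.

**Step 5. Assembling the class.** The dictionary consists of the spaces $\mathcal V(\nu,k,t)$ over finite sets of scales $t$ and reference distributions $\nu$. Each leaf of the tree uses the space that matches it.

### 5.2 Proof Sketch of Theorems 2–5

Theorems 2 and 4 follow from a uniform deviation bound for least squares. For Theorem 3 we use a Gaussian prior on tensor product features. An entropy inequality shows that a constant share of its variance lies in directions too weak to be estimated. For Theorem 5 we hide the label along a random direction that changes with the input.

## 6 Discussion and Conclusion

For the designs of Corollary 6, the covariance spectrum determines the minimax rate, and one estimator attains it without knowing the design. Their effective Minkowski dimension can be as large as the ambient dimension. Theorem 5 shows that a small minimax risk for each design in a class does not by itself make the class learnable.

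Three limitations remain. First, the results are statistical. The dictionary comes from a covering argument, and we bound neither the running time nor the size of a ReLU network that realizes it. Second, without unlabeled data we need $n\ge\exp(C\ell^8)$. The exponent is not optimized, and we do not know whether polynomially many samples suffice at fixed accuracy. Third, we treat only $\beta\le1$, and Theorems 2 and 3 need not match for spectra outside Corollary 6.

## A Proof of Theorem 1

The facts (F1)–(F7) are stated in Appendix E.

### A.1 Soft cuts and the proof of Proposition 7

The following construction is a discrete version of stochastic localization (Eldan, 2013). As is usual for that method, we track the covariance through a trace potential.

Let $\nu$ have a log-concave density, mean $\bar x$ and covariance $A$. For a unit vector $u$, put
$$\xi(x)=\frac{\langle u,x-\bar x\rangle}{\langle Au,u\rangle^{1/2}},\qquad\chi_\pm=\frac{1\pm\tanh(\delta_0\xi)}2,\qquad p_\pm=\int\chi_\pm d\nu,$$
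where $\delta_0\le1/2$ is a small universal constant. A *cut along $u$* replaces $\nu$ by the random measure $\nu'$ that equals $\chi_\pm\nu/p_\pm$ with probability $p_\pm$. Then $\mathbb E\nu'=\nu$. The Hessian of $-\log\chi_\pm$ is positive semidefinite with trace at most $1/\langle Au,u\rangle$, so $\nu'$ is log-concave. Let $A'$ be its covariance.

For $v>0$, define
$$\Phi_v(A)=\max_{0\preceq P\preceq I}\Big\{{\rm Tr}\,P(A-vI)-\frac v2\|P\|_{\rm HS}^2\Big\}\ge0,\qquad m_j(A)=\frac1j\sum_{i\le j}\sigma_i(A).$$
Testing a spectral projection, and using $\Phi_v(A)\le{\rm Tr}(A-vI)_+$, we get
$$j\,m_j(A)\le\Phi_v(A)+2jv,\qquad\Phi_v(A)\le j\,m_j(A)\ \text{ if }v\ge m_j(A).\tag{1}$$
Summing a geometric series gives
$$\tau_k(A)\le\sum_{r\ge0}m_{2^rk}(A)\le2\tau_k(A).\tag{2}$$
Write $A_E$ for the compression of $A$ to a subspace $E$.

**Lemma 11.** There is a universal $c_1\in(0,1)$ such that:

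1. $\mathbb EA'=A-bb^\top$ for a vector $b$ with $\langle b,u\rangle^2\ge c_1\langle Au,u\rangle$.
2. $\mathbb E\Phi_v(A'_E)\le\Phi_v(A_E)+2v$ for every subspace $E$.
3. If $u$ is a top eigenvector of $A$, then $\mathbb E\Phi_v(A')\le\Phi_v(A)+4v-c_1\|A\|$.

*Proof.* The mean of $\nu'$ takes two values, so its covariance has the form $bb^\top$. The law of total variance gives the identity in part 1. The density of $\xi$ is log-concave with unit variance, hence at most one. Therefore
$$\Big|\int\xi\,d\nu'\Big|\ge\frac12\int\xi\tanh(\delta_0\xi)\,d\nu\ge c\delta_0,$$
which proves part 1.

Write $A'=A^{1/2}(I+\Delta)A^{1/2}$. We have $\|d\nu'/d\nu-1\|_{L^2(\nu)}\le2\delta_0$. In coordinates where $\nu$ is isotropic, (F1) gives ${\rm Var}\langle Bx,x\rangle\le C\|B\|_{\rm HS}^2$. Cauchy–Schwarz, applied to quadratic and linear functions, then gives $\|\Delta\|_{\rm HS}\le C\delta_0$. We fix $\delta_0$ so that this is at most $1/4$. The pair $A_E,A'_E$ satisfies the same relation, with $\Delta$ compressed by an isometry.

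Let $P_0=\min((A/v-I)_+,I)$. We claim that
$$\Phi_v(A')\le\Phi_v(A)+{\rm Tr}\,P_0(A'-A)+2v.\tag{3}$$
By scaling, take $v=1$. Let $\Pi$ be the spectral projection of $A$ on $(4,\infty)$. For $0\preceq P\preceq I$, put $D=P-P_0$ and $\alpha={\rm Tr}((I-P)A\Pi)\ge0$. Since $A-I-P_0=(A-2I)_+-(I-A)_+$, the objective defining $\Phi_1(A)$ at $P$ exceeds its value at $P_0$ by
$${\rm Tr}\,D(A-I-P_0)-\tfrac12\|D\|_{\rm HS}^2\le-\tfrac12\alpha-\tfrac12\|D\|_{\rm HS}^2.$$
Split $A^{1/2}DA^{1/2}$ into four blocks according to $\Pi$. Because $D\Pi=-(I-P)\Pi$, their Hilbert–Schmidt norms are at most $\alpha$, $2\sqrt\alpha$, $2\sqrt\alpha$ and $4\|D\|_{\rm HS}$. Hence
$${\rm Tr}\,D(A'-A)\le\alpha/4+\sqrt\alpha+\|D\|_{\rm HS}.$$
The right sides of the last two displays sum to at most $3/2$. This proves (3).

Part 2 follows from (3) and $\mathbb EA'_E\preceq A_E$. Part 3 follows from part 2 if $\|A\|<2v$. Otherwise $P_0\succeq uu^\top$, and it follows from (3) and part 1. ∎

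*Proof of Proposition 7.* Let $H$ be the span of the eigenvectors $u_i$ of $\Sigma=\Sigma_\mu$ with $\lambda_i^2>s_k$, and let $E=H^\perp$. Then $\dim H\le k$. For each such $u_i$, make $\lceil c_1^{-1}\log(\lambda_i^2/s_k)\rceil$ cuts along $u_i$. This first phase has at most $Ck$ cuts.

Let $A$ be the random covariance after this phase and up to $k$ further cuts. By Lemma 11(1), $\mathbb E\,{\rm Tr}A_H\le ks_k$. For $j\ge k$, Lemma 11(2) and (1) with $v=m_j(\Sigma_E)$ give $\mathbb Em_j(A_E)\le Cm_j(\Sigma_E)$. Since $A\preceq2(A_H\oplus A_E)$, (2) yields
$$\mathbb E\tau_k(A)\le2s_k+C\tau_k(\Sigma_E)\le Ck\rho_k.\tag{4}$$

In the second phase, always cut along a top eigenvector. Let $A^{(r)}$ be the covariance after $r$ such cuts, and put $v=m_k(A^{(0)})\le\tau_k(A^{(0)})$. Conditionally on the first phase, Lemma 11(3) and (1) give
$$c_1\sum_{r<k}\mathbb E\|A^{(r)}\|\le\Phi_v(A^{(0)})+4kv\le5kv.$$
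Taking expectations and using (4), some deterministic $r<k$ has $\mathbb E\|A^{(r)}\|\le Ck\rho_k$. Stop there. The possible outcomes of the cuts form the required tree. ∎

### A.2 Proof of Proposition 8

Write $\nu=e^{-V}$ and $H=\nabla^2V$. By (F2), all derivatives of $V$ of order at least two are bounded, which justifies the integrations by parts below.

**An inequality for matrix fields.** Let $w$ be a smooth bounded vector field with bounded derivatives, and put $\nabla^*w=\langle\nabla V,w\rangle-{\rm div}\,w$. The Bochner identity reads
$$\int(\nabla^*w)^2d\nu=\int\big({\rm Tr}\,(\nabla w)^2+\langle Hw,w\rangle\big)d\nu.$$
Also $\int\langle w,u\rangle d\nu=\int\nabla^*w\,\langle u,x-\bar x\rangle d\nu$, so $|\int w\,d\nu|^2\le\|\Sigma_\nu\|\int(\nabla^*w)^2d\nu$. Adding the variance bound (F1) gives
$$\int|w|^2d\nu\le C\|\Sigma_\nu\|\int\big(\|\nabla w\|_{\rm HS}^2+\langle Hw,w\rangle\big)d\nu.\tag{5}$$

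Now let $B(x)$ be a smooth symmetric matrix field with bounded derivatives and $\|B(x)\|\le1$. Put $\mathcal E(B)=\int(\|\nabla B\|_{\rm HS}^2+{\rm Tr}\,BHB)\,d\nu$. Given $v>0$, cut $\nu$ along top eigenvectors until the covariance has norm at most $5v/c_1$. By Lemma 11(3), each cut lowers $\Phi_v$ by at least $v$ in expectation. So the number $N$ of cuts has $\mathbb EN\le\Phi_v(\Sigma_\nu)/v$.

These cuts add to $H$ a positive semidefinite matrix of trace at most $N/v$. Apply (5) to the columns of $B$ under the final measure, and average. This gives
$$\int\|B\|_{\rm HS}^2d\nu\le Cv\,\mathcal E(B)+C\Phi_v(\Sigma_\nu)/v.\tag{6}$$

**Contraction of the Langevin flow.** Let $X^y_r$ solve $dX=-\nabla V(X)\,dr+\sqrt2\,dZ_r$ from $y$, using the same Brownian motion $Z$ for all $y$. Let $T_r=e^{r\mathcal L}$ be its semigroup. The Jacobian $M_r=\nabla_yX^y_r$ satisfies $\dot M_r=-H(X_r)M_r$, so $\|M_r\|\le1$.

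The field $B_r(y)=\mathbb E\,M_r^\top M_r$ is smooth with bounded derivatives. By the Markov property,
$$\partial_rB_r=\mathcal LB_r-HB_r-B_rH,\qquad B_0=I.$$
The operator on the right is symmetric in $L^2(\nu)$. So $a(r)=\int\|B_r\|_{\rm HS}^2d\nu$ satisfies
$$a'(r)\le-2\mathcal E(B_r),\qquad a(r)=\int{\rm Tr}\,B_{2r}\,d\nu=\int\mathbb E\|M_{2r}\|_{\rm HS}^2d\nu.$$
Take $v=Cm_j(\Sigma_\nu)$ in (6), with $C$ large. By (1), the last term in (6) is then at most $j/2$. Hence $a'\le-ca/m_j(\Sigma_\nu)$ while $a\ge j$, and $a$ spends time at most $Cm_j(\Sigma_\nu)$ in $[j,2j]$. Summing over $j=k,2k,4k,\dots$ and using (2), we obtain
$$\int\mathbb E\|M_r\|_{\rm HS}^2d\nu\le k\qquad\text{at }r=C_1t,$$
for a universal $C_1\ge1$. Fix this $r$.

Let $Y\sim\nu$ be independent of $Z$, and put $W(y)=(\mathbb E|X_r^y-X_r^Y|^2)^{1/2}$. This function is 1-Lipschitz. Applying (F1) to $y\mapsto X_r^y$ gives $\int W^2d\nu\le Ctk$. Moreover, $W(y)$ bounds the Wasserstein distance $\mathsf W_2(\pi_0,\nu)$, where $\pi_0$ is the law of $X_r^y$.

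**A kernel bound.** The next argument is a form of local hypercontractivity (cf. Bakry et al., 2012). Let $h$ be bounded between positive constants. Put $\psi=\log T_{2r}h$, and let $\pi$ be the probability measure proportional to $e^\psi\pi_0$. The two inequalities in (F5) give
$$\log T_{3r}h(y)=\int\psi\,d\pi-{\rm KL}(\pi\|\pi_0)\le\int\psi\,d\pi-\frac{\mathsf W_2^2(\pi,\pi_0)}{4r},$$
$$\int\psi\,d\pi\le\frac12\int\log T_{2r}h^2\,d\nu+\frac{\mathsf W_2^2(\pi,\nu)}{8r}\le\log\|h\|_{L^2(\nu)}+\frac{\mathsf W_2^2(\pi,\pi_0)+W(y)^2}{4r}.$$
Thus $|T_{3r}h(y)|\le e^{W(y)^2/4r}\|h\|_{L^2(\nu)}$, and this extends to all $h\in L^2(\nu)$. In particular, the operator $1_GT_{3r}$ has Hilbert–Schmidt norm at most $e^K$.

**Conclusion.** Let $\mathcal W$ be spanned by $1_G$ and the first $N$ left singular vectors of $1_GT_{3r}$. We may assume $\int h\,d\nu=0$ and $\int|\nabla h|^2d\nu=1$, so that $\|h\|_2^2\le Ct$. Let $h_0$ be the spectral projection of $h$ for $-\mathcal L$ on $[0,16K/t]$. Then $\|h-h_0\|_2\le\frac14\sqrt{t/K}$, and $h_0=T_{3r}u$ with $\|u\|_2\le e^{CK}\sqrt t$. Therefore
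$${\rm dist}(h_01_G,\mathcal W)\le e^{CK}\sqrt{t/N}\le\tfrac14\sqrt{t/K}$$
for $N=\lceil e^{C'K}\rceil$. Finally, replace the singular vectors by sufficiently close bounded functions vanishing off $G$. This is allowed because $\|h\|_2$ is uniformly bounded. ∎

### A.3 Proof of Proposition 9

Duality along the heat flow is used for polynomial approximation by Bizeul and Klartag (2026). Here we run the flow for two different measures.

The function $x\mapsto\inf_z\{f(z)+\epsilon^{\beta-1}|x-z|\}$ is $\epsilon^{\beta-1}$-Lipschitz and uniformly within $\epsilon^\beta$ of $f$. Clipping an approximant to $[-1,1]$ only reduces its error. So it suffices to approximate every 1-Lipschitz $f$ with squared error $C\epsilon^2$, allowing any interval $I$. This statement is scale invariant, and we take $t=\ell$.

Put $\delta=k^{-2}$ and $t'=17\ell$, so that $\Theta_k(\Sigma_{\nu_8})\le t'$. Let $R$ be a power of two in $[8k/\ell,16k/\ell]$. Apply Proposition 8 to $\nu_8$ with $t'$ and $K=C_2k$, where $C_2$ is large. This gives $W$, $G$ and $\mathcal W$. Define
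$$\mathcal V={\rm span}(1,P_8\mathcal W).$$

**Typical points.** Consider the sets
$$G_0=\{\mu_1\le2\nu_1\},\qquad G_1=\{W^2\le t'K/4\},\qquad B=\{\nu_8>e^{2R}\mu_8\}.$$
We have ${\rm TV}(\mu_s,\nu_s)\le\delta$ for $s\ge1$. This gives $\mu_1(G_0^c)\le2\delta$ and $\mu_8(B)\le\delta/(e^{2R}-1)$. With (F1), it also gives $\mu_8(G_1^c)\le\delta+Ce^{-c\sqrt K}\le C\delta$. By Markov's inequality, the set
$$S=\{P_11_{G_0}\ge\tfrac12,\ \ P_81_{G_1}\ge\tfrac12,\ \ P_81_B\le e^{-R}\}$$
has $\mu(S^c)\le C\delta$. Since $W$ is 1-Lipschitz, Gaussian concentration gives
$$P_81_{G^c}\le e^{-t'K/64}\quad\text{on }S.\tag{7}$$

**Domination.** We claim that for $h\ge0$ and $s\in\{7,8\}$,
$$\int_S(P_sh)^{4/3}d\mu\le C\int h^{4/3}d\nu_s.\tag{8}$$
Fix $x\in S$. Put $u=P_6h^{4/3}$ and $M=4P_1(u1_{G_0})(x)$. The set $E=G_0\cap\{u\le M\}$ has $N(x,I)$-measure at least $1/4$. Hölder's inequality for two shifted Gaussians gives $P_6h(y)\le u(z)^{3/4}e^{|y-z|^2/4}$ for all $y,z$. Hence, by (F6),
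$$P_7h(x)\le M^{3/4}\,\mathbb E_{Z\sim\gamma_1}e^{{\rm dist}(x+Z,E)^2/4}\le4M^{3/4}.$$
Raise this to the power $4/3$, integrate over $S$, and use $\int_{G_0}u\,d\mu_1\le2\int h^{4/3}d\nu_7$. This proves (8) for $s=7$. The case $s=8$ follows by applying it to $P_1h$.

Hölder's inequality also gives $|P_s(h1_D)|\le(P_s|h|^{3/2})^{2/3}(P_s1_D)^{1/3}$ for any set $D$. With (8), we obtain
$$\|1_SP_s(h1_D)\|_{L^2(\mu)}\le C\|h\|_{L^2(\nu_s)}\sup_S(P_s1_D)^{1/3}.\tag{9}$$

**Decay relative to $\nu$.** Let $g$ be supported on $S$, with $\|g\|_{L^2(\mu)}=1$ and $g\perp\mathcal V$ in $L^2(\mu)$. Put $w_s=((g\mu)*\gamma_s)/\nu_s$, so that
$$\int hw_s\,d\nu_s=\int g\,P_sh\,d\mu.$$
Norms of $w_s$ are taken in $L^2(\nu_s)$. By (9), (7) and the definition of $\mathcal V$,
$$\|w_7\|\le C,\qquad\|w_81_{G^c}\|\le Ce^{-t'K/192},\qquad w_81_G\perp\mathcal W.$$
We claim that $\|w_8\|^2\le e^{-3R}$. Suppose not. Then (F4), applied to $\nu_7$ and $w_7$, gives
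$$\|\nabla w_8\|^2\le\|w_8\|^2\log\frac{\|w_7\|^2}{\|w_8\|^2}\le(C+3R)\|w_8\|^2.$$
Proposition 8 now gives
$$\|w_8\|^2\le\frac{t'}K(C+3R)\|w_8\|^2+Ce^{-t'K/96}.$$
For $C_2$ large, the right side is at most $\frac14\|w_8\|^2+\frac14e^{-3R}$. This is a contradiction.

**Decay relative to $\mu$.** Let $X\sim\mu$ and $Y_s=X+Z_s$, where $Z$ is an independent Brownian motion. Put $g_s=\mathbb E[g(X)\mid Y_s]$ and $F(s)=\mathbb Eg_s^2$. Splitting according to whether $Y_8\in B$ gives
$$F(8)\le e^{2R}\|w_8\|^2+\int g^2P_81_B\,d\mu\le2e^{-R}.$$
By (F4), $\log F$ is convex, and $F(0)=1$. Hence $F(s)\le2e^{-Rs/8}$ on $[0,8]$.

**Correlation with Lipschitz functions.** Let $f$ be 1-Lipschitz. Since $1\in\mathcal V$, we may assume $\int f\,d\mu=0$. Put $f_s=\mathbb E[f(X)\mid Y_s]$. Both $f_s$ and $g_s$ are reverse martingales, and $\mathbb E(f_0-f_s)^2\le s$ by (F4). Decompose $\mathbb Ef_0g_0$ into increments between the times $0,1/R,2/R,4/R,\dots,1$. Cauchy–Schwarz and (F1) give
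$$\Big|\int fg\,d\mu\Big|\le R^{-1/2}+\sum_{0\le j<\log_2R}\Big(\frac{2^{j+1}}RF(2^j/R)\Big)^{1/2}+\big(C\|\Sigma_\mu\|F(1)\big)^{1/2}\le C\epsilon.$$
By duality in $L^2(\mu|_S)$, some $h\in\mathcal V$ has $\int_S(f-h)^2d\mu\le C\epsilon^2$.

Finally, take $I=[-\sqrt{tk},\sqrt{tk}]$. By (F1), $\int f^4d\mu\le Ct^2$, so $\|f-{\rm clip}_If\|_{L^2(\mu)}^2\le Ct/k$. Also
$$\|{\rm clip}_If-{\rm clip}_Ih\|_{L^2(\mu)}^2\le C\epsilon^2+4tk\,\mu(S^c)\le C\epsilon^2.\qquad∎$$

### A.4 Proof of Proposition 10

Let $\mathcal M$ be the set of measures $\mu_1$ with $\mu$ centered, log-concave and $\|\Sigma_\mu\|\le\ell$. Degenerate $\mu$ are allowed.

For $e^{-V}\in\mathcal M$ we have $0\preceq\nabla^2V\preceq I$ and $\int\nabla Ve^{-V}=0$. Jensen's inequality gives $0\le V(0)\le Cd\ell$. Hence $|V(y)|+|\nabla V(y)|^2\le C(d\ell+|y|^2)$. With (F2), for every $J\ge1$ and $\nu^0\in\mathcal M$,
$$\big\|\,\|\nabla^jV\|_{\rm HS}\big\|_{L^4(\nu^0)}\le B_J:=(ed)^{C_3}(C_3J)^J,\qquad0\le j\le J.\tag{10}$$

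Let $\delta=(ed)^{-C_4}$ with $C_4\ge10$ large. Fix $\nu^0=e^{-V_0}\in\mathcal M$, and put $\mathcal B=\{\nu\in\mathcal M:{\rm TV}(\nu,\nu^0)\le2\delta\}$. We first show that $\mathcal B$ contains a $\delta$-net of log-cardinality at most $e^{C\ell^8}$.

**Tails inside the ball.** Let $\nu=e^{-V}\in\mathcal B$ and $\phi=V_0-V$. Integration by parts and Cauchy–Schwarz give
$$\int|\nabla\phi|^2d\nu=\int\big(\langle\nabla\phi,\nabla V_0\rangle-\Delta\phi\big)\,d(\nu-\nu^0)\le(ed)^C\sqrt\delta,$$
which is at most $1/4$ for $C_4$ large. Also $\nu\{\phi>1\}\le4\delta$. So the set $E_0=\{\phi\le1,|\nabla\phi|\le1\}$ has $\nu(E_0)\ge1/2$.

Since $\|\nabla^2\phi\|\le1$, we have $\phi(y)\le2+{\rm dist}(y,E_0)^2$. By (F1), this distance is at most $C\ell^{3/2}$ outside a set of $\nu$-measure $\delta/2$. Thus, for every Borel set $E$,
$$\nu(E)\le e^{C_5\ell^3}\nu^0(E)+\delta/2.$$
Put $\eta=\delta e^{-C_5\ell^3}/4$. If $e^{-V},e^{-V'}\in\mathcal B$ and $\|V-V'\|_{L^2(\nu^0)}\le\eta^2$, then Chebyshev's inequality gives
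$${\rm TV}(e^{-V},e^{-V'})\le\eta+\nu\{|V-V'|>\eta\}\le\delta.\tag{11}$$

**Measurements.** Apply Proposition 8 to $\nu^0$ with $k=1$, $t=4\ell^2$ and a parameter $K$ chosen below. By (F1), $\nu^0(G^c)\le Ce^{-c\sqrt K}$. Let $\Pi$ be the orthogonal projection onto $\mathcal W$ in $L^2(\nu^0)$, acting entrywise on tensors. Associate with $V$ the vector $(\Pi\nabla^jV)_{0\le j<J}$.

Suppose the vectors of $V$ and $V'$ are within $\eta^2/4$ of each other, and put $a_j=\|\nabla^j(V-V')\|_{L^2(\nu^0)}$. Proposition 8 and (10) give
$$a_j\le\sqrt{t/K}\,a_{j+1}+\eta^2/4+2B_J\,\nu^0(G^c)^{1/4},\qquad0\le j<J.$$
Choose $J=\lceil C\ell^3\rceil$ so that $2(ed)^{C_3}e^{-J}\le\eta^2/4$. Then $\log(B_J/\eta^2)\le C\ell^4$. Next choose $K=C\ell^8$ so large that $\sqrt{t/K}\le1/(eC_3J)$ and $2B_J\nu^0(G^c)^{1/4}\le\eta^2/8$. Iterating from $a_J\le2B_J$ gives $a_0\le\eta^2$, so (11) applies.

The vectors lie in a ball of radius $JB_J$ in dimension at most $Jd^Je^{CK}\le e^{C\ell^8}$. Partition this ball into cells of diameter $\eta^2/4$, and choose one member of $\mathcal B$ from each occupied cell. This is the required net.

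**From local to global.** Let $\mathcal N_0=\{\gamma_1\}$. Let $\mathcal N_{i+1}$ be the union of the nets just constructed around the members of $\mathcal N_i$. Put $m=\lceil\sqrt{d\ell}/\delta\rceil$.

For independent $X\sim\mu$ and $Z\sim\gamma_1$, consecutive laws of $(i/m)X+Z$ are within $\mathbb E|X|/m\le\delta$ in total variation, and all belong to $\mathcal M$. By induction, the $i$-th law is within $\delta$ of $\mathcal N_i$. So $\mathcal N_m$ is a $\delta$-net of $\mathcal M$, and $\log|\mathcal N_m|\le me^{C\ell^8}\le e^{C'\ell^8}$. ∎

### A.5 Completing the proof of Theorem 1

**The dictionary.** For each power of two $t\in[e^{-k},k]$, consider the log-concave measures with $\Theta_k(\Sigma)\le t$ and mean of norm at most $de^k$. Multiply the variable by $\sqrt{\ell/t}$. Apply Proposition 10 to the centered measures, and approximate the means by an $(ed)^{-10}$-net. A shift by $a$ moves a measure convolved with $\gamma_1$ by at most $|a|$ in total variation.

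This partitions the family into at most $\exp(e^{C\ell^8})$ classes, each of diameter at most $k^{-2}$ for the distance ${\rm TV}(\mu_{t/\ell},\nu_{t/\ell})$. Choose one $\nu$ from each class. Let $\mathcal D$ consist of all resulting spaces $\mathcal V(\nu,k,t)$, and put $\mathcal F_k=\mathcal F(C_0k,\mathcal D)$.

**Entropy.** A member of $\mathcal F_k$ has at most $2^{C_0k}$ gates and as many experts. Changing one of them by $\eta'$ in $L^2$ changes the function by at most $2\eta'$. The gates form a VC-subgraph class of dimension at most $d+3$. For a fixed space and interval, the experts form one of dimension at most $e^{Ck}$. The covering bound for such classes (van der Vaart and Wellner, 1996, Theorem 2.6.7), a grid for the intervals, and the bound on $|\mathcal D|$ give the stated entropy.

**Approximation.** Take the tree of Proposition 7. Let $t_w$ be the least power of two that is at least $\max\{\Theta_k(\Sigma_{\mu^w}),e^{-k}\}$. Then $\sum_w\pi_wt_w\le Ck\rho_k$.

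The leaves whose mean has norm above $de^k$ have total weight at most $e^{-2k}\le\rho_k^\beta$. Use the zero expert on them. Use it also when $t_w>k$, where its squared error is at most $1\le(t_w/k)^\beta$. On every other leaf, Proposition 9 gives an expert with squared error at most $C(t_w/k)^\beta$ in $L^2(\mu^w)$, since $e^{-k/\ell}\le e^{-\ell}\le1/k$. By convexity of the square and then Jensen's inequality, the total squared error is at most
$$\rho_k^\beta+C\sum_w\pi_w(t_w/k)^\beta\le C\rho_k^\beta.\qquad∎$$

## B Proofs of Theorems 2 and 4

For a class $\mathcal F$ bounded by one, symmetrization and the maximal inequality on a $1/n$-net give the standard least squares bound
$$\mathbb E\|\hat f-f^*\|_{L^2(\mu)}^2\le\inf_{f\in\mathcal F}\|f-f^*\|_{L^2(\mu)}^2+C\sqrt{\frac{1+\log\mathcal N(1/n,\mathcal F)}n}.\tag{12}$$

*Proof of Theorem 2.* The hypothesis gives $\ell^8\le k\le d$. For $c_0$ small, Theorem 1 bounds the last term in (12) by $Cn^{-1/4}\le Ce^{-2k}\le C\rho_k^\beta$. ∎

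*Proof of Theorem 4.* Add independent $\gamma_{1/\ell}$ noise to the $M$ unlabeled samples. Rescaling Proposition 10 gives a finite set $\mathcal N$ of log-concave measures with $\Sigma\preceq I$, whose smoothings come within $(ed)^{-10}$ of $\mu_{1/\ell}$. The minimum distance estimate (Devroye and Lugosi, 2001, Chapter 6) selects $\nu\in\mathcal N$ such that, with probability at least $1-1/d$,
$${\rm TV}(\mu_{1/\ell},\nu_{1/\ell})\le3(ed)^{-10}+C\sqrt{(\log|\mathcal N|+\ell)/M}.$$
This is at most $d^{-2}$ for $M=\lceil e^{C\ell^8}\rceil$.

Let $k=\lfloor c_0\log n\rfloor$. If $k<\ell$, the zero estimator satisfies the claimed bound. Otherwise put $t=2+\log(d/k)$. Further smoothing reduces total variation, so Proposition 9 applies. Moreover $e^{-k/\ell}\le Ct/k$. Indeed, for $k\ge\ell^2$ the left side is at most $1/k$, and for $k<\ell^2$ it is at most $\ell/k$ while $t\ge c\ell$.

Run least squares over the clipped members of $\mathcal V(\nu,k,t)$. By (12), the risk is at most $C(t/k)^\beta+Cn^{-1/4}+4/d$, which is of the stated order. ∎

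## C Proof of Theorem 3

Smoothing a random function to obtain a Lipschitz prior follows Bizeul and Klartag (2025). Liu (2026) uses tensor features for independent coordinates. We handle dependence through von Neumann entropy, $S(\varrho)=-{\rm Tr}\,\varrho\log\varrho$.

Put $L=\log n$, $K=\lceil C_6L/\log(m/L)\rceil$ and $q=\lfloor m/K\rfloor$, where $C_6$ is large. If $m/L$ exceeds a large enough constant, then $K\le2L$ and $q\ge\sqrt{m/L}\ge4$. Thus
$$\Lambda:=K\log q\ge C_6L/2.$$

Whiten the first $Kq$ principal coordinates of $X\sim\mu$, and split them into blocks $Z_1,\dots,Z_K\in\mathbb R^q$. Define
$$\psi_0(z)=\frac{(\sqrt q,z)}{\sqrt{q+|z|^2}},\qquad\psi(x)=\bigotimes_{b=1}^K\psi_0(z_b),\qquad\varrho=\mathbb E\,\psi(X)\psi(X)^\top.$$
Then $|\psi|=1$. Since $\psi_0$ is $q^{-1/2}$-Lipschitz, $\|\nabla\psi\|_{\rm HS}^2\le K/\lambda_m^2$.

**The features have large entropy.** Suppose $U\in\mathbb R^q$ is log-concave, with $\mathbb E|U|^2\le4q$ and differential entropy at least $-Cq$. Then $\det\mathbb EUU^\top\ge e^{-Cq}$. The product of its top $\lfloor\sqrt q\rfloor$ eigenvalues is at most $e^{4q}$. By the AM–GM inequality, the remaining eigenvalues sum to at least $cq$.

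So every subspace $E'\subset\mathbb R^q$ of dimension at most $\sqrt q$ has $\mathbb E\,{\rm dist}(U,E')^2\ge cq$. Borell's equivalence of moments for seminorms then gives $\mathbb E\,{\rm dist}(U,E')\ge c\sqrt q$. Let $E\subset\mathbb R^{q+1}$ have dimension at most $\sqrt q$, and let $E'$ be its projection on the last $q$ coordinates. Then
$$\mathbb E\,{\rm dist}(\psi_0(U),E)^2\ge\mathbb E\frac{{\rm dist}(U,E')^2}{q+|U|^2}\ge\frac{(\mathbb E\,{\rm dist}(U,E'))^2}{5q}\ge c.$$
The eigenvalues of $\mathbb E\psi_0(U)\psi_0(U)^\top$ beyond the first $\lfloor\sqrt q\rfloor$ therefore have sum at least $c$. Each is at most $q^{-1/2}$, so this matrix has entropy at least $c\log q$.

Let $qa_b$ and $qh_b$ be the second moment and differential entropy of the conditional law of $Z_b$ given the earlier blocks. This law is log-concave. We have $\mathbb Ea_b=1$ and $C+a_b-h_b\ge0$. By the chain rule and (F3), $\sum_b\mathbb Eh_b\ge-CK$. Markov's inequality shows that for a uniformly random $b$, with probability at least $1/2$, we have $a_b\le4$ and $h_b\ge-C$.

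Given the earlier blocks, the earlier tensor factors are deterministic. Hence (F7) and the chain rule yield
$$S(\varrho)\ge\sum_b\mathbb E\,S\big(\mathbb E[\psi_0(Z_b)\psi_0(Z_b)^\top\mid Z_1,\dots,Z_{b-1}]\big)\ge c_2\Lambda.$$
Let $\Pi$ project onto the eigenvectors of $\varrho$ with eigenvalue at most $e^{-c_2\Lambda/2}$, and put $\theta={\rm Tr}\,\Pi\varrho$. The dimension is $(q+1)^K\le e^{2\Lambda}$, so $S(\varrho)\le c_2\Lambda/2+2\theta\Lambda+1$. For $C_6$ large, this gives $\theta\ge c_2/8$.

**The prior.** Let $\zeta$ be a standard Gaussian vector, and put $h_\zeta=\sin\langle\zeta,\Pi\psi\rangle$. With norms in $L^2(\mu)$,
$$\mathbb E\|h_\zeta\|^2\ge\theta/3,\qquad\mathbb E\|\nabla h_\zeta\|^2\le K/\lambda_m^2.$$
Put $s=\theta\lambda_m^2/(12K)$ and $u_\zeta=P_sQ_sh_\zeta$, where $Q_s$ is as in (F4). By (F4), $\mathbb E\|u_\zeta-h_\zeta\|^2\le\theta/12$. Hence $\mathbb E\|u_\zeta\|^2\ge\theta/12$.

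Each $u_\zeta$ is bounded by one and $s^{-1/2}$-Lipschitz, so $f_\zeta=\frac12s^{\beta/2}u_\zeta$ belongs to $\mathcal H_\beta$. The map $\zeta\mapsto u_\zeta\in L^2(\mu)$ is odd and $e^{-c_2\Lambda/4}$-Lipschitz.

The mutual information between $\zeta$ and the data is at most $n/8$. The Gaussian transport inequality in (F6) gives
$$\mathbb E\big\|\mathbb E[u_\zeta\mid\text{data}]\big\|^2\le e^{-c_2\Lambda/2}\,n/4\le\theta/24$$
for $C_6$ large. The Bayes risk is therefore at least $s^\beta\theta/96\ge c(\lambda_m^2/K)^\beta$. ∎

## D Proof of Theorem 5

**Known design.** Let $\mu$ be the law of $G(Z)$, and put $j=\lfloor\log n/(2\ell)\rfloor$. We may assume $j\ge1$. The function $f^*\circ G$ belongs to $\mathcal H_\beta$. By Lipschitz approximation and the Hermite expansion, it is within $Cj^{-\beta/2}$ in $L^2(\gamma_1)$ of a polynomial of degree at most $j$.

Conditioning these polynomials on $G(Z)$ gives a subspace of $L^2(\mu)$ that approximates $f^*$ equally well. Its dimension is at most $(d+1)^j\le\sqrt n$. The orthogonal series estimator on this space has risk at most $Cj^{-\beta}+2n^{-1/2}$.

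**Unknown design.** We modify a Gaussian field to make it Lipschitz, a device also used by Liu (2026). Put $m=\lfloor d/2\rfloor$. Let $\Gamma:\mathbb R^m\to\mathbb R^m$ have independent centered Gaussian coordinates with covariance $e^{-|z-z'|^2/2}/m$. Call $z$ *good* if $\|\nabla\Gamma\|\le C_7$ throughout the unit ball around $z$.

The process $\langle u,\nabla\Gamma(z')v\rangle$, indexed by that ball and two unit spheres, has variance $1/m$. Its $L^2$ increments are at most $C/\sqrt m$ times the distance in $\mathbb R^{3m}$. The Sudakov–Fernique inequality bounds its expected supremum by $C$. By Gaussian concentration, each $z$ is good with probability at least $1-e^{-m}$ if $C_7\ge2$ is large.

Let $\pi$ be the projection onto the unit ball. On the good set, $\pi\circ\Gamma$ is $C_7$-Lipschitz. By Kirszbraun's theorem, it extends to a $C_7$-Lipschitz map $U$ from $\mathbb R^m$ into the unit ball. For $(z,\zeta)\in\mathbb R^m\times\mathbb R$, put $b={\rm clip}_{[-1,1]}\zeta$, and define
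$$G(z,\zeta)=C_8^{-1}\big(z,\,bU(z)\big),\qquad f^*(x,x')=c_3\langle\pi(C_8x'),U(C_8x)\rangle.$$
Unused input coordinates are ignored and unused output coordinates are zero. For suitable constants, $G$ and $f^*$ are 1-Lipschitz and $|f^*|\le1/2$, so $f^*\in\mathcal H_\beta$. Moreover $f^*(G(z,\zeta))=c_3b|U(z)|^2$.

Consider the latent points $z_1,\dots,z_{n+1}$ of the training sample and one test sample. Except with probability $Cn^2e^{-cm}$, all are good and their pairwise distances are at least $\sqrt m$. For points this far apart, the correlations between distinct $\Gamma(z_i)$ are at most $e^{-m/2}$. Their joint law is then within $Cn\sqrt m\,e^{-m/2}$ in total variation of independent $N(0,I/m)$ vectors.

For $n\le e^{cd}$ with $c$ small, the experiment averaged over $\Gamma$ is thus within $Ce^{-cd}$ of an ideal one, in which the $U(z_i)$ are independent copies of $\pi(N(0,I/m))$. In the ideal experiment, changing the signs of both $b$ and $U$ at the test point preserves the law. It leaves the training data and the test input unchanged, and it changes the sign of the target value. So every predictor has mean squared error at least $c_3^2\,\mathbb Eb^2\,\mathbb E|U|^4\ge c$.

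Predictions may be clipped to $[-1,1]$, so the loss is bounded. For large $d$, the same lower bound up to a factor of two therefore holds in the actual experiment, even counting only the event that all $n+1$ points are good. On that event the loss does not depend on the chosen extension $U$. Hence some realization of $\Gamma$ gives risk at least $c$. ∎

## E Auxiliary Results

We use without comment that log-concavity is preserved by marginals, convolutions and conditioning on coordinates.

**(F1) The KLS theorem** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1, building on work of Song and Zhang; see also Balasubramanian and Kasiviswanathan, 2026). Every log-concave $\nu$ satisfies
$${\rm Var}_\nu h\le C\|\Sigma_\nu\|\int|\nabla h|^2d\nu.$$
Consequently, a 1-Lipschitz function deviates from its mean, or its median, by more than $u\|\Sigma_\nu\|^{1/2}$ with probability at most $Ce^{-cu}$.

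**(F2) Cumulants** (Bizeul, Klartag and Lehec, 2026, Sections 1 and 4–6). For a log-concave measure on $\mathbb R^d$ with covariance at most $I$, the cumulant tensor of order $j\ge2$ has Hilbert–Schmidt norm at most $\sqrt d\,(Cj)^j$. This is stated there for isotropic measures and passes to their images under linear contractions.

If $\nu$ is log-concave and $\nu_1=e^{-V}$, then $|y|^2/2-V(y)$ is, up to a constant, the log-Laplace transform of $e^{-|x|^2/2}\nu$. Every exponential tilt of this measure has covariance at most $I$. Hence
$$0\preceq\nabla^2V\preceq I,\qquad\|\nabla^jV\|_{\rm HS}\le\sqrt d\,(Cj)^j\quad(j\ge2).$$

**(F3) The slicing theorem** (Klartag and Lehec, 2025). An isotropic log-concave density on $\mathbb R^m$ is at most $C^m$. Its differential entropy is therefore at least $-Cm$.

**(F4) The heat flow.** Let $X$ have a log-concave density $\mu$. Put $Y_s=X+\sqrt sZ$ with $Z\sim\gamma_1$ independent, and $Q_sg(y)=\mathbb E[g(X)\mid Y_s=y]$. The Brascamp–Lieb inequality gives
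$$\mathbb E\,{\rm Var}(g(X)\mid Y_s)\le s\int|\nabla g|^2d\mu.$$
By Klartag and Putterman (2023), $F(s)=\|Q_sg\|_{L^2(\mu_s)}^2$ is log-convex on $[0,\infty)$, and $F'(s)=-\|\nabla Q_sg\|_{L^2(\mu_s)}^2$ for $s>0$. These two statements extend from $H^1(\mu)$ to $L^2(\mu)$ by density, since $|\nabla Q_sg|^2\le Q_s(g^2)/s$.

**(F5) Langevin semigroups** (Wang, 1997; Bakry et al., 2014, Chapters 5 and 9). Let $V$ be smooth and convex with bounded Hessian, and let $T_r$ be generated by $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. Then
$$(T_rh(y))^2\le T_r(h^2)(z)\,e^{|y-z|^2/2r}.$$
The transition law $\pi_0=T_r(y,\cdot)$ satisfies $\mathsf W_2^2(\pi,\pi_0)\le4r\,{\rm KL}(\pi\|\pi_0)$ for every probability measure $\pi$.

**(F6) Gaussian inequalities** (Maurey, 1991; Bakry et al., 2014, Chapter 9). For $Z\sim\gamma_1$,
$$\mathbb Ee^{{\rm dist}(Z,E)^2/4}\le1/\gamma_1(E),\qquad\mathsf W_2^2(\pi,\gamma_1)\le2\,{\rm KL}(\pi\|\gamma_1).$$

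**(F7) Conditional entropy** (Lieb and Ruskai, 1973). For density matrices $\varrho_{12}$ on a tensor product, with partial trace $\varrho_1$, the map $\varrho_{12}\mapsto S(\varrho_{12})-S(\varrho_1)$ is concave.
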